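# The Exact Price of Robustness in Universal Data Compression

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine by how much the minimax relative redundancy exceeds the ordinary minimax redundancy. The family of codes is a compact part, of positive volume, of a smooth and identifiable i.i.d. family with nonsingular Fisher information and an exponential moment condition on the log-likelihood derivatives. For the class of all i.i.d. sources whose Kullback–Leibler projection lies in the family of codes, the excess at length $n$ is $W/(2n)+o(1/n)$. Here $W$ is the Jeffreys average of the squared mean curvature of the family under the square root embedding. When the parameter set has a regular boundary, the same term is the cost of passing from the sources of the surrounding parametric family to all i.i.d. sources.

**Keywords—** universal coding, relative redundancy, misspecification, Jeffreys prior, mean curvature

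## 1 Introduction

We find the leading term of the price that a minimax code pays for being robust against i.i.d. sources outside a regular parametric family.

Relative redundancy compares the expected length of a code with that of the best member of a given family, under a source which need not belong to the family. Takeuchi and Barron [12] introduced it, and showed in outline that its minimax value agrees up to $o(1)$ with the minimax redundancy of Clarke and Barron [3]. They assumed that the projection of the source lies in the family, that the sources obey uniform moment bounds, and that the squared score has an exponential moment under the model. Feder and Polyanskiy [6] proved agreement up to $o(1)$ for all i.i.d. sources when the family is Gaussian with unknown mean. The dual problem, a capacity with a divergence penalty, is studied in [6, 10, 14].

These results leave the size of the difference open. For the families described in Section 3, we show that it is $W/(2n)+o(1/n)$, where $W$ is an explicit curvature integral. No uniform moment bound on the sources is needed. The price is $d/(4n)$ for the $d$-dimensional Gaussian location family and $1/(4n)$ for the Poisson family. It is $o(1/n)$ for the Cauchy location–scale family.

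The two minimax values may each contain boundary terms much larger than $1/n$, so we compare them without expanding either to that order. We tilt the Bayes mixture of an arbitrary prior by a statistic whose expectation cancels the first-order effect of misspecification. The price appears as half the variance of this statistic.

Several ingredients have precedents. Tilting by empirical information matrices, and adding an enlarged mixture with small weight, come from [12, 13]. The Gaussian code of [6] uses a variance correction of order $1/n$ and a component for heavy tails. Our statistic uses Stein's unbiased risk estimate [11]. Shifts of order $1/n$ along a mean curvature vector were introduced by Komaki [8] for prediction in correctly specified models; see also [4]. Curvature enters other higher-order expansions in [2, 9].

## 2 Relative Redundancy

Let $\nu$ be a $\sigma$-finite measure on $\mathcal X$, and let $\mathcal P$ be the set of all i.i.d. sources with a density with respect to $\nu$. A code is a function $q\ge0$ on $\mathcal X^n$ with integral at most one. Logarithms are natural.

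Let $\{p_\theta:\theta\in\Theta\}\subset\mathcal P$, where $\Theta\subset\mathbb R^d$ is open and convex. Fix a compact set $K\subset\Theta$ of positive Lebesgue measure, and a compact convex set $K_0\subset\Theta$ with $K\subset K_0^\circ$. The family of codes is $C=\{p_\theta:\theta\in K\}$, and the surrounding family is $C_0=\{p_\theta:\theta\in K_0\}$. For a source $r$ and a class $S'$ of sources, put

$$R_n(q,r,C)=\sup_{\theta\in K}E_r\log\frac{p_\theta(x^n)}{q(x^n)},\qquad R_n(S',C)=\inf_q\sup_{r\in S'}R_n(q,r,C).$$

An undefined expectation counts as $+\infty$. The ordinary minimax redundancy is $R_n(C,C)$.

Write $D$ for Kullback–Leibler divergence and $D(\theta|\theta')=D(p_\theta|p_{\theta'})$. The class corresponding to that of [12], with the moment bounds removed, is

$$S=\{r\in\mathcal P:\ \min_{\theta\in K_0}D(r|p_\theta)\text{ is finite and is attained in }K\}.$$

Let $\ell_\theta=\log p_\theta$ and $J_\theta=E_\theta\nabla\ell_\theta\nabla\ell_\theta^\top$. The Jeffreys integral is $C_J(K)=\int_K\sqrt{\det J_\theta}\,d\theta$, and the Jeffreys prior $w_K$ has density $\sqrt{\det J_\theta}/C_J(K)$ on $K$. The value found in [3, 12] is

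$$R_n^J=\frac d2\log\frac n{2\pi e}+\log C_J(K).$$

## 3 Minimax Code

**Condition 1.** *For every $x$, $p_\theta(x)$ is positive and seven times continuously differentiable in $\theta$. Distinct points of $K_0$ give distinct distributions, and $J_\theta$ is positive definite on $K_0$.*

**Condition 2.** *There are a measurable function $F\ge1$ and constants $\kappa>0$, $k_0\ge1$ such that, for all $\theta\in K_0$ and all $x$,*

$$|\nabla\ell_\theta(x)|\le F(x),\qquad |\nabla^k\ell_\theta(x)|\le F(x)^{k_0}\quad(2\le k\le7),$$

*and $\sup_{\theta\in K_0}E_\theta e^{2\kappa F}<\infty$.*

Both conditions hold for every minimal regular exponential family in its natural parameter. This includes the Poisson family, whose squared score has no exponential moment. The next condition is used only in Theorem 2. It holds, for example, when $K$ is convex.

**Condition 3.** *The volume of $\{\theta:\operatorname{dist}(\theta,\partial K)\le\delta\}$ is $O(\delta)$ as $\delta\to0$.*

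Given $\theta$, let $h^\perp$ be the residual of a function $h$ after projection in $L^2(p_\theta)$ onto the span of $1,\partial_1\ell_\theta,\dots,\partial_d\ell_\theta$. Taking residuals entrywise, define

$$s_\theta=J_\theta^{-1/2}\nabla\ell_\theta,\qquad U_\theta=(J_\theta^{-1/2}\nabla^2\ell_\theta J_\theta^{-1/2})^\perp,\qquad V_\theta=(s_\theta s_\theta^\top)^\perp,$$

$$H_\theta=\operatorname{tr}U_\theta+\tfrac12\operatorname{tr}V_\theta,\qquad W=\int_K E_\theta H_\theta^2\,w_K(d\theta).$$

A *monomial at $\theta$* is a product of partial derivatives of $\ell_\theta(x)$ with respect to $\theta$. Its *weight* is the sum of their orders, and the constant $1$ has weight zero. Let $f_\theta$ be the vector of residuals of all monomials of weight at most three.

We now describe the codes. For a prior $w$, let $m_w=\int p_\theta(x^n)w(d\theta)$, and let $\langle\cdot\rangle$ denote the posterior mean over $\theta'$ given $x^n$. Put

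$$Z(\theta')=n^{-1/2}\sum_is_{\theta'}(x_i),\qquad \bar f(\theta')=n^{-1}\sum_if_{\theta'}(x_i),$$

and define $\bar U,\bar V$ in the same way as $\bar f$. Set

$$z=\langle Z\rangle,\qquad \Sigma=\langle ZZ^\top\rangle-zz^\top,\qquad A=3\Sigma-I_d+zz^\top,$$

$$T_1=-\tfrac12\operatorname{tr}(A\langle\bar U\rangle)-\tfrac12\operatorname{tr}(\Sigma\langle\bar V\rangle),\qquad Q_\chi=n\langle\chi|\bar f|^2\rangle,\qquad T_2=n^{-3/4}Q_1+n^{-1/3}Q_\chi.$$

Here $\chi=0$ for Theorem 1. For Theorem 2, $\chi$ is the indicator of a thin neighborhood of $\partial K$, specified in Step 4 below.

Let $L=(\log n)^2$ and $\mathcal X_L=\{F\le L\}$. Let $T$ be $T_1+T_2$ clipped to $[-1,1]$ on $\mathcal X_L^n$, and zero elsewhere. The tilted mixture is

$$q_w=m_we^T/E_{m_w}e^T.$$

The final code has the form

$$q=(1-2n^{-2})q^0+n^{-2}q^1+n^{-2}q^2.\tag{1}$$

The component $q^0$ is obtained from the codes $q_w$ by the minimax theorem. The components $q^1$ and $q^2$ handle outliers and sources far from the family.

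**Theorem 1.** *Under Conditions 1 and 2,*

$$R_n(S,C)=R_n(C,C)+\frac W{2n}+o\Big(\frac1n\Big),$$

*and $R_n(C,C)=R_n^J+o(1)$.*

**Theorem 2.** *Under Conditions 1, 2 and 3,*

$$R_n(\mathcal P,C)=R_n(C_0,C)+\frac W{2n}+o\Big(\frac1n\Big),$$

*and $R_n(C_0,C)=R_n^J+O(n^{-1/2}(\log n)^{a})$ for some constant $a$.*

The lower bounds use truncated versions of the sources $p_\theta(1-H_\theta/n)$. Theorem 2 compares with $C_0$ because $\mathcal P$ contains members of the parametric family lying just outside $C$.

### Proof

We prove both theorems together, calling their settings Case 1 and Case 2.

**Step 1. Local approximation.**

We write $\tilde O(a_n)$ for a quantity bounded by $a_n$ times a fixed power of $\log n$, uniformly in the sources, parameters and priors considered. *Negligible* means $O(n^{-k})$ for every $k$. The letter $c$ denotes small positive constants, and $n$ is always large. Put

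$$M=L^{6k_0},\qquad \delta_n=ML^2/\sqrt n,\qquad \rho=ML^3.$$

Let $K_n=K$ in Case 1, and let $K_n$ be the closed $\delta_n$-neighborhood of $K$ in Case 2. A *layer* is a set $\{\operatorname{dist}(\cdot,\partial K)\le\delta\}$ with $\delta=\tilde O(n^{-1/2})$.

For a signed measure $\mu$, let $\|\mu\|$ be the supremum of $|\int h\,d\mu|$ over all monomials $h$ of weight at most six at all points of $K_0$. On $\mathcal X_L$ these monomials are bounded by $M$ and are $\tilde O(1)$-Lipschitz in the parameter.

The bound $p_{\theta'}\le p_\theta e^{F|\theta'-\theta|}$ justifies differentiation under expectations. Together with compactness and Condition 1, it gives on $K_0$

$$c|\theta-\theta'|^2\le D(\theta|\theta')=O(|\theta-\theta'|^2),\qquad \|p_\theta-p_{\theta'}\|=O(|\theta-\theta'|).\tag{2}$$

Let $\Gamma$ be a maximal $n^{-2}$-separated subset of $K_n$, so that $|\Gamma|\asymp n^{2d}$. The *regularization* of a prior $w_0$ on $K_n$ is

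$$w=(1-n^{-2})w_0+n^{-2}\,\mathrm{Unif}(\Gamma).$$

Such priors are called *regular*. In Steps 1 and 2, $w$ is any regular prior. Put $G_\theta=\log(p_\theta(x^n)/m_w(x^n))$.

All our statistics are bounded by polynomials in $n$ and $\sum_iF(x_i)$. Since $p_\theta(F>L)$ is negligible, we may replace $p_\theta$ in their expectations by its conditional law $\bar p_\theta$ on $\mathcal X_L$. We may also discard subsets of $\mathcal X_L^n$ of negligible probability.

A pair $(r,\theta)$ is *near* if $\theta\in K_n$, $r(\mathcal X_L)=1$ and $\|r-p_\theta\|\le\delta_n$. For such a pair put

$$b=|E_r\nabla\ell_\theta|,\qquad\gamma=|E_rf_\theta|.$$

Both are $O(\delta_n)$. Every monomial $h$ at $\theta$ of weight at most three satisfies $E_rh-E_\theta h=O(\gamma+b)$.

A *hybrid sample* consists of $m\in\{n-1,n\}$ independent symbols, each with law $r$ or $\bar p_\theta$. A string in $\mathcal X_L^m$ is *typical* if its empirical measure $P_m$ satisfies $\|P_m-p_\theta\|\le3\delta_n$. Apply Hoeffding's inequality and a union bound over an $n^{-1}$-net of $K_0$. This shows that, outside an event of negligible probability, a hybrid sample is typical, and one of length $n-1$ stays typical when any symbol of $\mathcal X_L$ is appended. Statistics of shorter strings keep the normalization by $n$.

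Put $u=\sqrt nJ_\theta^{1/2}(\theta'-\theta)$, and call $\{\theta':|u|\le\rho\}$ the *window* of $\theta$. For $y\in\mathbb R^d$ define

$$g_\theta(y)=\log\int_{|u|\le\rho}e^{u\cdot y-|u|^2/2}\,w(d\theta').$$

Under the normalized measure in this integral, $u$ has mean $\nabla g_\theta(y)$ and covariance $\Sigma_\theta(y)=\nabla^2g_\theta(y)$. For $0\le\chi\le1$, let $\chi_\theta(y)$ be the mean of $\chi$ under the same measure. Define

$$z_\theta(y)=y-\nabla g_\theta(y),\qquad A_\theta=3\Sigma_\theta-I_d+z_\theta z_\theta^\top,$$

$$H_{\theta,y}=\tfrac12\operatorname{tr}(A_\theta(y)U_\theta)+\tfrac12\operatorname{tr}(\Sigma_\theta(y)V_\theta).$$

Note that $H_{\theta,y}=H_\theta$ when $z_\theta(y)=0$ and $\Sigma_\theta(y)=I_d$. Regularity gives $g_\theta(0)=O(\log n)$. Since $|u|\le\rho$, derivatives of $g_\theta$ and $\chi_\theta$ of any fixed positive order are $\tilde O(1)$, uniformly in $y$.

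Finally, put $Y=n^{-1/2}\sum_is_\theta(x_i)$ and $Y'=n^{-1/2}\sum_if_\theta(x_i)$.

**Lemma 1.** *For a typical string, $Y$ and $Y'$ are $\tilde O(1)$, and the posterior mass outside the window is negligible. On the window, up to errors $\tilde O(n^{-1/2})$,*

$$\log\frac{p_{\theta'}(x^m)}{p_\theta(x^m)}=u\cdot Y-\frac{|u|^2}2,\qquad Z(\theta')=Y-u,\qquad\sqrt n\bar f(\theta')=Y'.$$

*Consequently, up to errors of the same order,*

$$G_\theta=-g_\theta(Y),\quad z=z_\theta(Y),\quad\Sigma=\Sigma_\theta(Y),\quad Q_\chi=\chi_\theta(Y)|Y'|^2,\quad\sqrt nT_1=-n^{-1/2}\sum_iH_{\theta,Y}(x_i).$$

*Proof.* The bounds on $Y,Y'$ follow from typicality. The log-likelihood ratio equals

$$-mD(\theta|\theta')+m\int(\ell_{\theta'}-\ell_\theta)\,d(P_m-p_\theta)\le-c|u|^2+O(\sqrt n\delta_n|u|).$$

Outside the window this is at most $-c\rho^2/2$. On the other hand, $w$ has an atom of mass at least $cn^{-2d-2}$ within $n^{-2}$ of $\theta$, where the ratio is $o(1)$. This proves the concentration.

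On the segments from $\theta$ to points of the window, the empirical mean of $\nabla^2\ell$ is $-J_\theta+\tilde O(n^{-1/2})$. Taylor's formula gives the first two expansions.

Differentiating $E_{\theta'}f_{\theta'}=0$ gives $E_{\theta'}\nabla f_{\theta'}=-E_{\theta'}f_{\theta'}\nabla\ell_{\theta'}^\top=0$. By typicality and (2), $\nabla\bar f$ is therefore $\tilde O(n^{-1/2})$ on these segments, which gives the third expansion. It also applies to $\bar U,\bar V$, because the entries of $U_\theta,V_\theta$ are linear combinations of those of $f_\theta$ with smooth coefficients. Integration over the window gives the remaining statements. ∎

Let $N$ be standard normal in $\mathbb R^d$. Let $N'$ be an independent centered normal vector with covariance $E_\theta f_\theta f_\theta^\top$.

**Lemma 2.** *Suppose that $\phi$ and its derivatives up to order three are bounded by $\tilde O(1)$ times a fixed polynomial. For a hybrid sample,*

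$$E\phi(Y,Y')=E\phi(N,N'+EY')+\tilde O(n^{-1/2}+\sqrt n\,b).$$

*Proof.* Under $p_\theta$, the vector $(s_\theta,f_\theta)$ has the covariance of $(N,N')$. Under $r$ or $\bar p_\theta$ its covariance differs by $\tilde O(n^{-1/2})$, since only monomials of weight at most six occur. The vector is $\tilde O(1)$ on $\mathcal X_L$, and all fixed moments of the normalized partial sums are $\tilde O(1)$.

Replace the centered summands one at a time by normal ones, as in Lindeberg's method. By Taylor's formula each replacement costs $\tilde O(n^{-3/2})$, and a missing $n$th summand costs $\tilde O(1/n)$. Finally, $EY=O(\sqrt n\,b)$ up to a negligible term. ∎

**Step 2. The effect of the source.**

The next lemma shows that $T_1$ responds to a change of source as $G_\theta$ does.

**Lemma 3.** *For a near pair, and for each of $\Phi=G_\theta$ and $\Phi=T_1$,*

$$E_r\Phi-E_\theta\Phi=-E_NE_rH_{\theta,N}+\tilde O(n^{-1/2}\gamma+\sqrt n\,b+n^{-3/2}).\tag{3}$$

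*Proof.* Change the laws of the symbols from $\bar p_\theta$ to $r$ one at a time. In each of the $n$ steps, fix a typical value of the other symbols and call the remaining symbol $x$. By Lemma 1 we may restrict posterior integrals to the window.

Write $v=\sqrt n(\theta'-\theta)$. With $\tau=n^{-1/2}$, the symbol $x$ enters through the posterior weight

$$\exp(\ell_{\theta+\tau v}(x)-\ell_\theta(x)),$$

and through the summands $\tau s_{\theta+\tau v}(x)$, $\tau^2U_{\theta+\tau v}(x)$ and $\tau^2V_{\theta+\tau v}(x)$ of $Z,\bar U,\bar V$. Regard $\tau$ as a variable in these four expressions only, and expand $\Phi$ at $\tau=0$ to order four.

The fifth derivative is $\tilde O(1)$ on $[0,n^{-1/2}]$. As a function of $x$, the coefficient of $\tau^k$ is a combination of monomials at $\theta$ of weight at most $k$, with coefficients $\tilde O(1)$.

Integrate against $r-\bar p_\theta$ and sum over the $n$ steps. Order zero contributes nothing. Up to negligible terms, order one contributes $\tilde O(\sqrt n\,b)$, and order three contributes $\tilde O(n^{-1/2}(\gamma+b))$. Order four and the remainder contribute $\tilde O(n^{-3/2})$.

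It remains to find the coefficient of $\tau^2$. Posterior moments now refer to the other $n-1$ symbols. For $G_\theta$, the part depending on $x$ is $-\log\langle\exp(\ell_{\theta+\tau v}(x)-\ell_\theta(x))\rangle$, so the coefficient is

$$-\tfrac12\operatorname{tr}\big(\langle uu^\top\rangle J_\theta^{-1/2}\nabla^2\ell_\theta(x)J_\theta^{-1/2}\big)-\tfrac12\operatorname{tr}\big(\operatorname{Cov}(u)\,s_\theta(x)s_\theta(x)^\top\big).$$

Integration against $r-\bar p_\theta$ replaces the two matrix functions of $x$ by $E_rU_\theta$ and $E_rV_\theta$, up to $O(b)$ and negligible terms.

By Lemmas 1 and 2, up to $\tilde O(n^{-1/2}+\sqrt n\,b)$, the expectation of $\operatorname{Cov}(u)$ is $E\Sigma_\theta(N)$, and that of $\langle uu^\top\rangle$ is

$$E\big[\Sigma_\theta(N)+(N-z_\theta(N))(N-z_\theta(N))^\top\big]=EA_\theta(N).$$

The last equality is Stein's identity $E[Nz_\theta(N)^\top]=E\nabla z_\theta(N)=I_d-E\Sigma_\theta(N)$. The errors are multiplied by $E_rU_\theta$ and $E_rV_\theta$, which are $O(\gamma)$. This proves (3) for $G_\theta$.

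For $T_1$, the coefficient of $\tau^2$ is

$$-\tfrac12\operatorname{tr}(AU_\theta(x))-\tfrac12\operatorname{tr}(\Sigma V_\theta(x))$$

plus terms containing a factor $\bar U$ or $\bar V$ of the other symbols. These further terms have weight at most two and coefficients $\tilde O(n^{-1/2})$, so they contribute $\tilde O(n^{-1/2}(\gamma+b))$. Lemmas 1 and 2, applied to $A$ and $\Sigma$, complete the proof. ∎

Under $r$ we have $EY'=\sqrt nE_rf_\theta$, and $N'$ is independent of $N$. Hence Lemmas 1 and 2 also give

$$E_rQ_\chi-E_\theta Q_\chi=n\gamma^2E\chi_\theta(N)+\tilde O(n^{-1/2}+\sqrt n\,b),\tag{4}$$

$$nE_\theta T_1^2=E_NE_\theta H_{\theta,N}^2+\tilde O(n^{-1/2}).\tag{5}$$

If $\chi$ vanishes on the window, then $Q_\chi$ is negligible on typical strings.

**Step 3. Nearly optimal priors.**

For priors on $K_n$, let $I(w)=\int E_\theta G_\theta\,w(d\theta)$ be the mutual information, and put

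$$\Delta(\theta)=n\min_{\theta^*\in K}D(\theta|\theta^*),\qquad\Psi(w)=I(w)-\int\Delta\,dw,\qquad\Psi_n=\max_w\Psi(w).$$

The maximum exists by weak upper semicontinuity, and $\Psi_n\ge0$. The penalty $\Delta$ vanishes on $K$ and is $\tilde O(1)$ on $K_n$.

The uniform mixture over an $n^{-2}$-net of $K_0$ has redundancy $O(\log n)$ on $C_0$. Thus $I(w)=O(\log n)$. By concavity of $I$, regularization lowers $\Psi$ by at most $\tilde O(n^{-2})$.

The following lemma is the redundancy–capacity theorem [7] with a penalty.

**Lemma 4.** *In Case 1, $R_n(C,C)=\Psi_n$. In Case 2, $R_n(C_0,C)=\Psi_n+O(n^{-2})$.*

*Proof.* We have $R_n(q,p_\theta,C)=D(p_\theta^n|q)-\Delta(\theta)$. Averaging over a prior gives the lower bounds.

Let $w_0$ be a maximizer, let $\theta\in K_n$, and let $w_\epsilon$ be $(1-\epsilon)w_0$ plus an atom of mass $\epsilon$ at $\theta$. Then

$$\Psi_n\ge\Psi(w_\epsilon)\ge(1-\epsilon)\Psi_n+\epsilon\big[D(p_\theta^n|m_{w_\epsilon})-\Delta(\theta)\big].$$

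The bracket is thus at most $\Psi_n$. Letting $\epsilon\to0$ gives $R_n(m_{w_0},p_\theta,C)\le\Psi_n$ on $K_n$.

In Case 2, mix in the net mixture above with weight $n^{-2}$. This handles $K_0\setminus K_n$, where $\Delta\ge cn\delta_n^2\gg\log n$. ∎

Call a regular prior *nearly optimal* if $I(w)\ge\Psi_n-n^{-1/2}$. Let $\eta_n$ stand for $o(1)$ in Case 1 and for $\tilde O(n^{-1/2})$ in Case 2.

**Lemma 5.** *We have $\Psi_n=R_n^J+\eta_n$. Every sequence of nearly optimal priors has the following properties.*

*(a) $w\to w_K$ weakly.*

*(b) $\int E_NE_\theta(H_{\theta,N}-H_\theta)^2\,w(d\theta)\to0$.*

*(c) In Case 2, $w(B)=\tilde O(n^{-1/2})$ for every layer $B$.*

*Proof.* For a regular $w$, consider the auxiliary channel

$$t=\theta+(nJ_\theta)^{-1/2}N,\qquad\theta\sim w.$$

Let $\varphi_\theta$ be the conditional density of $t$, and put $h=\int\varphi_\theta\,w(d\theta)$. In this channel, define $Z(\theta')=\sqrt nJ_{\theta'}^{1/2}(t-\theta')$, and form $z,\Sigma$ from its posterior.

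Suppose $|N|\le L$. On the window, up to $\tilde O(n^{-1/2})$,

$$Z(\theta')=N-u,\qquad\log\frac{\varphi_{\theta'}(t)}{\varphi_\theta(t)}=u\cdot N-\frac{|u|^2}2.$$

Outside the window the log ratio is at most $-c|u|^2$. As in Lemma 1, the quantities $\log(\varphi_\theta/h)$, $z$ and $\Sigma$ therefore equal $-g_\theta(N)$, $z_\theta(N)$ and $\Sigma_\theta(N)$ up to $\tilde O(n^{-1/2})$. The event $|N|>L$ contributes negligibly to their moments. By Lemmas 1 and 2,

$$I(w)=I(\theta;t)+\tilde O(n^{-1/2}).$$

Extend $J$ to $\mathbb R^d$ through the nearest point map onto $K_0$. The extension is Lipschitz. Writing $I(\theta;t)$ as a difference of entropies gives

$$I(\theta;t)=\frac d2\log\frac n{2\pi e}-\int h\log\frac h{\sqrt{\det J}}+O(n^{-1/2}).$$

Let $K'$ be the closed $\rho/\sqrt n$-neighborhood of $K$, and let $h'$ be $h$ conditioned on $K'$. Gaussian tails make the integral of $h+|h\log h|$ outside $K'$ negligible. Hence

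$$I(w)=\frac d2\log\frac n{2\pi e}+\log C_J(K')-D(h'|w_{K'})+\tilde O(n^{-1/2}).\tag{6}$$

Moreover $C_J(K')=C_J(K)+\eta_n$, by compactness in Case 1 and by Condition 3 in Case 2. Thus $\Psi_n\le R_n^J+\eta_n$.

Now take $w$ to be the regularization of $w_K$. Then $h$ is bounded, since $\Gamma$ is separated and $|\Gamma|\asymp n^{2d}$. The Gaussian smoothing is an $L^1$ contraction which converges to the identity on continuous functions of compact support. Therefore $\|h-w_K\|_1\to0$.

In Case 2 this norm is $\tilde O(n^{-1/2})$. Indeed, $h=w_K+\tilde O(n^{-1/2})$ on $K$ outside a layer, and that layer has volume $\tilde O(n^{-1/2})$.

Bounding divergence by the $\chi^2$ distance gives $D(h'|w_{K'})=O(\|h'-w_{K'}\|_1)=\eta_n$. So (6) proves $\Psi_n=R_n^J+\eta_n$.

For any nearly optimal $w$, (6) now gives $D(h'|w_{K'})=\eta_n$. Hence $\|h-w_K\|_1\to0$, and (a) follows because $t-\theta\to0$ in probability.

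For (c), if $\theta\in B$, then $t$ lies in a wider layer $B'$ except with negligible probability. The squared Hellinger distance is at most the divergence, so

$$h'(B')^{1/2}\le w_{K'}(B')^{1/2}+D(h'|w_{K'})^{1/2}.$$

This proves (c).

For (b), note that $\|\nabla^kh\|_1=O(n^{k/2})$ for $k\le3$. For a unit vector $e$ and fixed $\epsilon>0$, Taylor's formula gives

$$n^{-1/2}\|\partial_eh\|_1\le\epsilon^{-1}\|h(\cdot+\epsilon e/\sqrt n)-h\|_1+O(\epsilon).$$

The first term tends to zero, since $h\to w_K$ in $L^1$ and translation is continuous in $L^1$. Thus $n^{-1/2}\|\nabla h\|_1\to0$. The same argument applied to $n^{-1/2}\partial_eh$ gives $n^{-1}\|\nabla^2h\|_1\to0$.

Next, with derivatives taken in $t$,

$$n^{-1/2}\nabla\varphi_{\theta'}=-J_{\theta'}^{1/2}Z\varphi_{\theta'},\qquad n^{-1}\nabla^2\varphi_{\theta'}=J_{\theta'}^{1/2}(ZZ^\top-I_d)J_{\theta'}^{1/2}\varphi_{\theta'}.$$

Replacing the displayed factors $J_{\theta'}^{1/2}$ by $J_t^{1/2}$ costs $O(n^{-1/2})$ in $L^1$. Integration over $w$ therefore shows that $E|z|\to0$ and $E|\langle ZZ^\top\rangle-I_d|\to0$ in the auxiliary channel.

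At the true parameter $Z=N$, so Jensen's inequality bounds every moment of $z$ and $\Sigma$ uniformly. Hence $z\to0$ and $\Sigma\to I_d$ in every $L^p$, $p<\infty$. The same holds for $z_\theta(N)$ and $\Sigma_\theta(N)$ with $\theta\sim w$, which proves (b). ∎

The function $\theta\mapsto E_\theta H_\theta^2$ is continuous. By (5) and Lemma 5, uniformly over nearly optimal priors,

$$E_{m_w}T_1^2=W/n+o(1/n).\tag{7}$$

**Step 4. A code for near pairs.**

In Case 2, let $\chi$ be the indicator of a layer containing the windows of all points of $K_n\setminus K$. Let $B$ be a wider layer such that $\chi$ vanishes on the window of every $\theta\in K_n\setminus B$. In Case 1, take $\chi=0$ and $B=\emptyset$.

**Lemma 6.** *For every constant $a_1$ there are a constant $a_2$ and a code $q^0$ such that all near pairs satisfy*

$$E_r\log\frac{p_\theta(x^n)}{q^0(x^n)}-\Delta(\theta)+L^{a_1}\Big(\gamma+\frac1n\Big)1_{\{\theta\notin K\}}-L^{a_2}\sqrt n\,b\le\Psi_n+\frac W{2n}+o\Big(\frac1n\Big).\tag{8}$$

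*Proof.* Let $\pi$ be a finitely supported distribution on near pairs. Let $w_0$ be its $\theta$-marginal, and let $w$ be the regularization of $w_0$. We first bound the $\pi$-average of the left side of (8), with $q_w$ in place of $q^0$.

On typical strings,

$$T_1=\tilde O(n^{-1/2}),\qquad T_2=\tilde O(n^{-3/4}+n^{-1/3}1_B(\theta)),$$

so the clipping has no effect there. By (4),

$$E_rT_2-E_\theta T_2\ge n^{1/4}\gamma^2+n^{2/3}\gamma^21_{\{\theta\notin K\}}-\tilde O(n^{-5/4}+n^{-5/6}1_B(\theta)+\sqrt n\,b).$$

The main terms of (3) cancel in $G_\theta-T_1$. Completing the square gives

$$\tilde O(n^{-1/2})\gamma-n^{1/4}\gamma^2\le\tilde O(n^{-5/4}),\qquad L^{a_1}\gamma-n^{2/3}\gamma^2\le\tilde O(n^{-2/3}).$$

Hence, if $a_2$ is large enough, the left side of (8) for $q_w$ is at most

$$E_\theta(G_\theta-T)-\Delta(\theta)+\log E_{m_w}e^T+\tilde O(n^{-5/4}+n^{-2/3}1_B(\theta)).\tag{9}$$

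This depends on the pair only through $\theta$. All its terms are $\tilde O(1)$, so averaging over $w$ instead of $w_0$ costs $\tilde O(n^{-2})$. Since $|T|\le1$,

$$\log E_{m_w}e^T\le E_{m_w}T+\tfrac12E_{m_w}T^2+E_{m_w}|T|^3.$$

The term $E_{m_w}T$ cancels the average of $-E_\theta T$. The average of (9) is therefore at most

$$\Psi(w)+\tfrac12E_{m_w}T_1^2+\tilde O(n^{-5/4}+n^{-2/3}w(B)).\tag{10}$$

If $w$ is not nearly optimal, (10) is at most $\Psi_n-n^{-1/2}+\tilde O(n^{-2/3})\le\Psi_n$. If $w$ is nearly optimal, (7) and Lemma 5(c) bound (10) by $\Psi_n+W/(2n)+o(1/n)$, uniformly in $\pi$.

We now use Fan's minimax theorem [5]. If a real function on a product of convex sets is convex and lower semicontinuous in the first variable, concave in the second, and the first set is compact, then its min–sup equals its sup–min.

Fix $\theta_0\in K$. Take as the first set the codes on $\mathcal X_L^n$ with $|\log(q/p_{\theta_0}^n)|\le n^2$. Identified with the ratios $q/p_{\theta_0}^n$, they form a convex, weakly compact subset of $L^2(p_{\theta_0}^n)$. This set contains the restriction of every $q_w$ to $\mathcal X_L^n$.

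The $\pi$-average of the left side of (8) is affine in $\pi$. In $q$ it is convex and norm continuous, because each $r$ has a density; hence it is weakly lower semicontinuous. The theorem gives $q^0$. ∎

**Step 5. Upper bound for all sources.**

Let $q^1$ be the uniform mixture, over $\theta'\in\Gamma$, of the i.i.d. densities proportional to

$$p_{\theta'}\exp(\kappa F1_{\{F>L\}}).$$

Their normalizing constants are $1+O(e^{-\kappa L})$. Choose $\theta'$ within $n^{-2}$ of $\theta\in K$. Since $L\gg\log n$, every string outside $\mathcal X_L^n$ satisfies

$$\log\frac{p_\theta(x^n)}{n^{-2}q^1(x^n)}\le-\frac\kappa4\sum_iF(x_i)1_{\{F(x_i)>L\}}.$$

For $r\in\mathcal P$, put $\alpha=r(F>L)$ and $\beta=E_r[F1_{\{F>L\}}]$. If $\alpha=1$, the relative redundancy of the code (1) is negative. Otherwise, let $\bar r$ be $r$ conditioned on $\mathcal X_L$. The code (1) satisfies

$$E_r\log\frac{p_\theta(x^n)}{q(x^n)}\le(1-\alpha)^nE_{\bar r}\log\frac{p_\theta(x^n)}{q(x^n)}-\frac\kappa4n\beta.\tag{11}$$

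Let $q^2$ be the uniform mixture of the i.i.d. densities proportional to

$$\bar p_{\theta'}\exp\big(\pm h/(M\sqrt n)\big).$$

Here $\theta'$ ranges over $\Gamma$, both signs are used, and $h$ ranges over the monomials of weight at most six at the points of an $n^{-2}$-net of $K_0$. There are polynomially many components. By Hoeffding's lemma, the log normalizing constant is at most $\pm E_{\bar p_{\theta'}}h/(M\sqrt n)+1/(2n)$. Choosing the best component gives

$$E_{\bar r}\log\frac{p_\theta(x^n)}{n^{-2}q^2(x^n)}\le O(\log n)-\frac{\sqrt n}M\|\bar r-p_\theta\|.$$

Thus (11) is negative unless

$$\|\bar r-p_\theta\|\le ML/\sqrt n.\tag{12}$$

*Case 1.* Let $r\in S$, and let $\theta\in K$ be its projection. Finite divergence, Condition 2 and the entropy inequality give $E_rF<\infty$. Hence $E_r\nabla\ell_\theta=0$, and $\theta$ attains the supremum in $R_n(q,r,C)$.

Under (12), the pair $(\bar r,\theta)$ is near. Its value of $b$ satisfies $(1-\alpha)b\le\beta$, because the score has mean zero under $r$. Insert (8) into (11). The term $(1-\alpha)^nL^{a_2}\sqrt n\,b$ is absorbed by $\kappa n\beta/4$, and we obtain

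$$R_n(q,r,C)\le\Psi_n+\frac W{2n}+o\Big(\frac1n\Big).\tag{13}$$

*Case 2.* Let $r\in\mathcal P$, and let $\theta^*\in K$ satisfy (12). Let $\theta$ maximize $E_{\bar r}(\ell_\theta-\ell_{\theta^*})$ over $K_0$. By (2),

$$0\le-c|\theta-\theta^*|^2+O(ML/\sqrt n)\,|\theta-\theta^*|.$$

So $|\theta-\theta^*|=O(ML/\sqrt n)$. It follows that $\theta$ is interior to $K_0$, and that $(\bar r,\theta)$ is near with $b=0$.

Expand $\ell_{\theta^*}-\ell_\theta$ at $\theta$ to second order, with remainder. The linear term has mean zero under both $\bar r$ and $p_\theta$, so

$$\int(\ell_{\theta^*}-\ell_\theta)\,d(\bar r-p_\theta)=O(\gamma+\delta_n^2)\,|\theta-\theta^*|^2.$$

Using (2) again,

$$nE_{\bar r}(\ell_{\theta^*}-\ell_\theta)\le-nD(\theta|\theta^*)\big(1-O(\gamma+\delta_n^2)\big)\le-\Delta(\theta)+L^{a_1}\Big(\gamma+\frac1n\Big)1_{\{\theta\notin K\}}$$

for a fixed $a_1$. Apply Lemma 6 with this $a_1$, and then apply (11) at $\theta^*$. This proves (13) for every $r\in\mathcal P$.

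**Step 6. Lower bound.**

Let $w$ be the regularization of a maximizer of $\Psi$. Then $\Psi(w)\ge\Psi_n-\tilde O(n^{-2})$, and $w$ is nearly optimal.

For $\theta\in K_n$, define $k_\theta$ to be zero outside $\mathcal X_L$. On $\mathcal X_L$, let it be the residual of $H_\theta$ after projection in $L^2(\bar p_\theta)$ onto the constants and scores. Then $k_\theta=\tilde O(1)$, $E_\theta k_\theta=0$ and $E_\theta k_\theta\nabla\ell_\theta=0$. Also, $k_\theta-H_\theta$ is negligible in $L^2(p_\theta)$. Hence

$$r_\theta=p_\theta(1-k_\theta/n)$$

is a source. By Taylor's formula, orthogonality and (2),

$$E_{r_\theta}(\ell_\theta-\ell_{\theta'})=(1+\tilde O(1/n))\,D(\theta|\theta')\qquad(\theta'\in K_0).\tag{14}$$

In particular, $r_\theta\in S$ when $\theta\in K$.

Conditioning $r_\theta$ on $\mathcal X_L$ gives a near pair with $b$ negligible and $\gamma=\tilde O(1/n)$. Lemma 3 yields

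$$E_{r_\theta}G_\theta=E_\theta G_\theta+\frac1nE_NE_\theta[H_\theta H_{\theta,N}]+\tilde O(n^{-3/2}).$$

By Lemma 5(a) and (b),

$$\int E_{r_\theta}G_\theta\,w(d\theta)=I(w)+\frac Wn+o\Big(\frac1n\Big).$$

Put $\tilde m=\int r_\theta^n\,w(d\theta)$. Convexity of divergence gives

$$D(\tilde m|m_w)\le n\int D(r_\theta|p_\theta)\,w(d\theta)=\frac W{2n}+o\Big(\frac1n\Big).$$

Every code $q$ has $D(\tilde m|q)\ge0$. Together with (14), this gives

$$\int R_n(q,r_\theta,C)\,w(d\theta)\ge\int E_{r_\theta}G_\theta\,w(d\theta)-D(\tilde m|m_w)-(1+\tilde O(1/n))\int\Delta\,dw.$$

The last integral is zero in Case 1. In Case 2 it is $\tilde O(n^{-1/2})$ by Lemma 5(c). The right side is therefore at least $\Psi_n+W/(2n)+o(1/n)$, which matches (13). Lemmas 4 and 5 now give both theorems. ∎

## 4 Discussion

### 4.1 Mean Curvature

The map $\theta\mapsto2\sqrt{p_\theta}$ embeds the family, with its Fisher metric, isometrically in a sphere of $L^2(\nu)$. Since

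$$\partial_i\partial_j(2\sqrt{p_\theta})=\sqrt{p_\theta}\,\big(\partial_i\partial_j\ell_\theta+\tfrac12\partial_i\ell_\theta\,\partial_j\ell_\theta\big),$$

the function $H_\theta\sqrt{p_\theta}$ is the mean curvature vector in that sphere, taken as the trace of the second fundamental form. Thus $W$ is the integral of the squared mean curvature over $K$, a Willmore-type energy, divided by the volume of $K$. The price is $o(1/n)$ exactly when the mean curvature vanishes almost everywhere on $K$.

For the Gaussian location family, $H_\theta=(|x-\theta|^2-d)/2$, so $W=d/2$.

For a one-parameter exponential family with standardized cumulants $\kappa_3,\kappa_4$,

$$E_\theta H_\theta^2=(2+\kappa_4-\kappa_3^2)/4.$$

This gives $W=1/2$ for the Poisson family, $W=1$ for the exponential distributions, and $W=0$ for the Bernoulli family.

For the Cauchy family with location $\mu$ and scale $\sigma$, the density is harmonic in $(\mu,\sigma)$. Also $|\nabla\ell_\theta|^2=\sigma^{-2}$ and $J_\theta=I_2/(2\sigma^2)$. Hence

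$$\operatorname{tr}J_\theta^{-1}\big(\nabla^2\ell_\theta+\tfrac12\nabla\ell_\theta\nabla\ell_\theta^\top\big)=-1.$$

The residual of a constant is zero, so $W=0$.

### 4.2 Direction of the Enlargement

The enlargement in [12] uses all directions of exponential and mixture curvature [1]. The corresponding mean curvature vectors are $\operatorname{tr}U_\theta$ and $\operatorname{tr}(U_\theta+V_\theta)$, and $H_\theta$ is their average. Our theorems show that this single direction determines the price at order $1/n$. Moving the family by $-H_\theta/n$ raises its log volume by about $W/n$ and costs about $W/(2n)$ in divergence. The upper bound shows that no other distribution over the admitted sources gains more at this order.

The component $q^0$ depends on $n$ and is obtained by an existence argument, so the proof does not supply an efficient coding algorithm. The parametric boundary term $R_n(C_0,C)-R_n(C,C)$ is bounded here by $\tilde O(n^{-1/2})$ under Condition 3, but is not evaluated.
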